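# How shallow can a survey be? Sharp limits for estimating broken power-law flux distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flux distributions of astrophysical sources are often modeled as broken power laws and fitted to Poisson photon counts. Wong et al. (2014) proved that maximum likelihood is consistent when the number of pieces $B$ is known, all exposures are equal and there is no background. This paper determines how far the last two restrictions can be relaxed. For known $B$ and arbitrary known exposures and backgrounds, consistent estimation is possible if and only if two explicit series diverge. With exposures $i^{-\gamma}$ and no background, the condition is $\gamma\max\{4B-4-\beta,\min(\beta,2B)\}\le1$, where $\beta$ is the bright-end slope.

When $\beta<2B-2$ and the exposures are bounded, the partial sum $W_n$ of the first series is the effective sample size: the minimax squared error over a compact box of parameters has order $\min(1,1/W_n)$. If the backgrounds are also bounded, maximum likelihood is consistent whenever $W_n/\log n\to\infty$. An example with $\beta<1$ shows that the logarithm is needed. In it, adding shallow observations to a deep survey makes a consistent maximum likelihood estimator inconsistent.

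## 1. Introduction

The $\log N$–$\log S$ curve records how many members of a source population are brighter than a given flux. It is commonly taken to be piecewise linear, and its slopes and breakpoints are then the quantities of scientific interest. Wong et al. (2014) place this broken power law in a hierarchical model, in which a source of flux $S_i$ yields a Poisson count $Y_i$ with mean $A_iS_i+b_i$. They prove strong consistency of maximum likelihood when the number of pieces is known, the exposures $A_i$ are identical and the backgrounds $b_i$ vanish. They also indicate that the result extends to nonzero backgrounds, and to unequal exposures under a condition such as $\sum_i\operatorname{Var}(Y_i)/i^2<\infty$.

Observations of very different depth arise in practice. Autenrieth et al. (2026) estimate flux distributions by combining several surveys. In stacking analyses, measurements are taken at positions known from another catalogue, whether or not a source is detected there. Mitchell-Wynne et al. (2014) and Zwart, Santos and Jarvis (2015) use this device to fit radio source counts below the detection threshold. It is therefore natural to ask how far the number of sources can compensate for a lack of depth.

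Two lines of statistical work bear on this question. Hengartner (1997) and Fathallah (2026) obtain minimax rates for compactly supported Poisson mixing densities under a common exposure, fixed in the first case and growing in the second. Closer to our problem is the theory of mixtures at low signal-to-noise ratio. Bandeira, Niles-Weed and Rigollet (2020) and Katsevich and Bandeira (2023) show that, in Gaussian noise, a compactly supported mixing distribution is learned one moment at a time; see also Balanov, Bendory and Edidin (2026) on weak-signal latent-variable models. We borrow this principle, but it does not settle the problem. A power law has only finitely many moments. Its rare bright sources reveal the tail and also add noise to the estimation of everything else. Moreover, our exposures and backgrounds form arbitrary sequences.

In this paper the number of pieces $B$ is known. We give a necessary and sufficient condition for consistent estimation that covers every parameter value and every sequence of known exposures and backgrounds. In particular, the variance condition above is not sufficient. For bounded exposures and bright-end slopes below $2B-2$, we also find the minimax rate. In that range of slopes, with bounded exposures and backgrounds, the condition for maximum likelihood is within a factor $\log n$ of the optimal one. An example shows that this factor cannot be removed.

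Section 2 specifies the model and two measures of depth, and Section 3 constructs an estimator. The main results are stated in Section 4 and illustrated in Section 5. Section 6 concludes. All proofs are in the supplement.

## 2. Background and problem specification

Fix $B\ge1$ and a unit of flux. Let $\Theta$ be the open set of vectors $\theta=(\beta_1,\dots,\beta_B,\tau_1,\dots,\tau_B)$ with positive entries, $\tau_1<\dots<\tau_B$ and $\beta_j\ne\beta_{j+1}$. With $\beta_0=0$, the broken power law $F_\theta$ has survival function

$$
\bar F_\theta(s)=\exp\Big\{-\sum_{j=1}^B(\beta_j-\beta_{j-1})(\log s-\log\tau_j)_+\Big\}.
$$

For $s\ge\tau_B$ this equals $\alpha s^{-\beta}$, where $\beta=\beta_B$ is the *bright-end slope*. The corresponding quantities for a second parameter $\theta'$ are written $\alpha'$ and $\beta'$. The pairs $(S_i,Y_i)$ are independent, with

$$
S_i\sim F_\theta,\qquad Y_i\mid S_i\sim\operatorname{Poisson}(A_iS_i+b_i).
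$$

Only the $Y_i$ are observed, and every source contributes its count, even if the count is zero. We call the known sequence of pairs $A_i>0$, $b_i\ge0$ the *design*.

### 2.1. Two measures of depth

Consider one source with exposure $A$ and background $b$. Put $w_0=1$ and, for integers $k\ge1$,

$$
w_k(\beta)=\Big\{1+\Big(\frac b{A^2}\Big)^k+\frac{J_k}{A^k}\Big\}^{-1},\qquad
J_k=1+\int_1^{\max(1,1/A)}s^{k-1-\beta}\,ds. \tag{1}
$$

This weight will measure the information in one count about a $k$th moment of the flux distribution. For $A\le1$ and $k\ne\beta$ it has order $A^{2k}/(b^k+A^{\min(k,\beta)})$.

The second measure is the *limiting flux*

$$
\xi=\min\big\{s\ge\max(e,1/A):\ As\log(1+As/b)\ge\log s\big\}, \tag{2}
$$

where the inequality is taken to hold if $b=0$. Roughly, sources brighter than $\xi$ stand out individually. The values of (1) and (2) for source $i$ are denoted by $w_{k,i}(\beta)$ and $\xi_i$.

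## 3. Estimation from damped moments

Ordinary moments of the flux may be infinite, so we work with

$$
L_j(a;\theta)=\int_0^\infty s^{j-1}e^{-as}\bar F_\theta(s)\,ds,\qquad j\ge1,\ a>0.
$$

Let $\sigma=\sqrt{1+b}$ and $a_*=\min(1,A/\sigma)$. For $0<a\le a_*/2$, the Poisson generating function shows that

$$
U_j(Y)=\Big(-\frac{\partial}{\partial a}\Big)^{j-1}\frac{1-(1-a/A)^Ye^{ab/A}}{a} \tag{3}
$$

is unbiased for $L_j(a;\theta)$. Such inversions are standard for Poisson mixtures; see Zhang (1995). Define also the tail-subtracted moments

$$
m_j(\theta)=\int_0^\infty s^{j-1}\{\bar F_\theta(s)-\alpha s^{-\beta}1(s>1)\}\,ds.
$$

The integrand has bounded support, so uniformly on compact subsets of $\Theta$,

$$
L_j(a;\theta)=m_j(\theta)+\alpha\int_1^\infty s^{j-1-\beta}e^{-as}\,ds+O(a). \tag{4}
$$

Once the bright sources have determined $\alpha$ and $\beta$, the other $2B-2$ parameters can be read from $m_1,\dots,m_{2B-2}$. The following estimator performs both tasks. It pools all sources for the moments, and uses suitably chosen depths for the tail.

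**Algorithm 1.** Let $k=2B-2$, and let $K\subset\Theta$ be compact, with smallest bright-end slope $\beta_-$.

1. Assign source $i$ to the level $l\ge1$ for which $a_l=2^{-l}$ lies in $(a_{*,i}/4,\,a_{*,i}/2]$, and give it weight $w_{k,i}(\beta_-)$. Let $V_l$ be the total weight at level $l$, and put $W=\sum_lV_l$ and $\omega_l=V_l/W$.
2. For each occupied level, let $T_{jl}$ be the weighted mean of the $U_j(Y_i)$, computed with $a=a_l$. Put $Z_{jl}(\theta)=a_l^{(j-k)_+}\{T_{jl}-L_j(a_l;\theta)\}$.
3. Let $l(t)$ be the smallest maximizer of $V_l2^{tl}$. Return a minimizer $\tilde\theta$ over $K$ of
$$
\Lambda(\theta)=W\sum_{j=1}^k\Big\{\sum_l\omega_lZ_{jl}(\theta)\Big\}^2+\int_0^{2k}V_{l(t)}\sum_{j=k}^{k+2B-1}Z_{j,l(t)}(\theta)^2\,dt.
$$

## 4. Theoretical properties

### 4.1. When consistent estimation is possible

For a given design, let $\Theta^*$ be the set of $\theta\in\Theta$ whose bright-end slope satisfies both

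$$
\sum_{i=1}^\infty w_{2B-2,i}(\beta)=\infty \tag{C1}
$$

and

$$
\sum_{i=1}^\infty\big\{\xi_i^{-\beta}+w_{2B,i}(\beta)+1(\beta\in\mathbb N)\,w_{\beta,i}(\beta)\log^2\xi_i\big\}=\infty. \tag{C2}
$$

Condition (C1) makes $2B-2$ moments accessible. Condition (C2) supplies the last two parameters, either from bright sources or from two further moments. When $\beta<2B-2$, (C1) implies (C2), by Lemma 1(ii) of the supplement.

**Theorem 1.** *Suppose $B$ is known, and let the design be arbitrary.*

*(a) There is a sequence of estimators, depending only on $B$ and the design, that converges to $\theta$ almost surely for every $\theta\in\Theta^*$.*

*(b) Every $\theta\in\Theta\setminus\Theta^*$ is an endpoint of a nondegenerate arc in $\Theta$ along which the laws of the infinite sequence $(Y_1,Y_2,\dots)$ are mutually absolutely continuous. Hence no sequence of estimators is consistent, even in probability, at two points of this arc.*

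**Corollary 1.** *Let $A_i=i^{-\gamma}$ with $\gamma>0$. If $b_i=0$, then $\theta\in\Theta^*$ if and only if*
$$
\gamma\max\{4B-4-\beta,\ \min(\beta,2B)\}\le1.
$$
*If $b_i=b>0$, then $\theta\in\Theta^*$ when $\gamma\max\{4B-4,\min(\beta,4B)\}<1$, and $\theta\notin\Theta^*$ when this quantity exceeds one.*

Without background and for $B\ge2$, the threshold is not monotone in $\beta$. The slope $\beta=2B-2$ tolerates the fastest decay of exposure.

For an example, take $B=3$ and $\beta=3$, as in the fourth simulation setting of Wong et al. (2014), with $A_i=i^{-1/4}$ and $b_i=0$. The variances of the $Y_i$ are bounded, and the expected number of photons grows like $n^{3/4}$. Consistent estimation is nevertheless impossible.

### 4.2. The effective sample size

Write $W_n(\beta)=\sum_{i\le n}w_{2B-2,i}(\beta)$.

**Theorem 2.** *Let $B\ge2$. Let $K\subset\Theta$ be a product of nondegenerate compact intervals on which $\beta<2B-2$, and let $\beta_-$ be its smallest bright-end slope. For every $n$ and every design with $A_i\le\bar A$,*
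$$
c\min\Big\{1,\frac1{W_n(\beta_-)}\Big\}\le\inf_T\sup_{\theta\in K}E_\theta|T-\theta|^2\le C\min\Big\{1,\frac1{W_n(\beta_-)}\Big\},
$$
*where $T$ ranges over estimators based on $Y_1,\dots,Y_n$, and $c,C>0$ depend only on $K$ and $\bar A$. Algorithm 1 attains the upper bound.*

### 4.3. Maximum likelihood

The supremum of the likelihood over $\Theta$ need not be attained. We therefore let $\hat\theta_n$ be any point of $\Theta$ whose log-likelihood is within one of the supremum. No compactness restriction is imposed.

**Theorem 3.** *Suppose the $A_i$ and $b_i$ are bounded above. Put $I_n=W_n(\beta)$ if $\beta<2B-2$, and $I_n=\sum_{i\le n}w_{2B,i}(\beta)$ otherwise. If $I_n/\log n\to\infty$, then almost surely*
$$
|\hat\theta_n-\theta|=O\big(\sqrt{\log n/I_n}\big).
$$

If the exposures are also bounded away from zero, then $I_n$ has order $n$. This confirms the extension indicated by Wong et al. (2014) for such designs. The next result shows that the logarithm in the hypothesis is needed.

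**Theorem 4.** *Let $B\ge2$, $\beta<1$ and $b_i=0$, and fix $\gamma$ with $\max\{1,1/(2\beta)\}<\gamma<1/\beta$. Suppose each source is either deep, with $A_i=1$, or shallow, with $A_i=i^{-\gamma}$. Let $M_n$ be the number of deep sources among the first $n$. There are $c>0$ and a neighborhood $K$ of $\theta$ such that, if $M_n\le c\log n$ for all large $n$, then*
$$
P_\theta(\hat\theta_n\in K)\to0.
$$

Here $W_n(\beta)$ has order $1+M_n$, so it may have order $\log n$. If $M_n\to\infty$, maximum likelihood applied to the deep sources alone is strongly consistent. Including the shallow sources, which are correctly modeled, destroys this consistency. The likelihood gains more by spending one piece on the brightest source than it loses by misfitting the deep data. A related effect of the largest observation is known in change-point hazard models [Nguyen, Rogers and Walker (1984)].

## 5. Application: a *Chandra*-type population at low exposure

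For the *Chandra* Deep Field North, Wong et al. (2014) select $B=2$ and estimate $\beta=0.854$. Suppose such a population is observed at known positions with a common small exposure $A$, and apply Theorem 2 with $\beta_-=0.854$. The effective sample size has order $nA^{3.146}$ without background and $nA^4$ with a fixed positive background. By comparison, the expected number of sources that deliver at least one photon has order $nA^{0.854}$.

For a fixed total exposure $nA$, a wider and shallower survey thus registers photons from more sources, while its effective sample size for $\theta$ decreases at least as fast as $A^{2.146}$. These are scaling laws for shallow observations, and they do not assess the deep field itself.

## 6. Concluding remarks

For known $B$, two series decide whether a design permits consistent estimation of a broken power law. For bounded exposures and $\beta<2B-2$, the first series also gives the optimal rate. We have not determined the optimal rate, or a sharp condition for maximum likelihood, when $\beta\ge2B-2$. Catalogues that omit undetected sources are outside the model.

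## Supplement: Technical details

### S.1. Preliminaries

Constants implicit in $\lesssim$ and $\asymp$ may depend on $\theta$ and on quantities declared fixed, but never on $n$ or the design. Except in Lemma 6, they are uniform for $\theta$ in compact subsets of the region under consideration.

Let $g(y;\lambda)$ be the Poisson mass function. For one source and a signed measure $\nu$, put $p_\nu(y)=\int g(y;b+As)\,\nu(ds)$, and write $p_\theta$ when $\nu=F_\theta$. Set

$$
h^2=\sum_y\big\{\sqrt{p_{\theta'}(y)}-\sqrt{p_\theta(y)}\big\}^2,\qquad \rho=\min\Big(1,\frac{A^2}{A+b}\Big),\qquad u=A\xi.
$$

**Lemma 1.**

*(i) We have $u\ge\max(1,\sqrt b)$. If $\xi>e$, then $u\le2\sigma\log\xi$.*

*(ii) We have $w_k\lesssim\rho^k\lesssim a_*^k\lesssim(\log\xi/\xi)^k$. Moreover, $w_k\asymp\rho^k$ if $k<\beta$ or $\max(A,b)\ge1$, and $w_k\gtrsim\rho^k/\log\xi$ if $k=\beta$.*

*(iii) The weight $w_k$ is nondecreasing in $\beta$, and $a_*^{2(j-k)_+}/w_j\lesssim1/w_k$ for fixed $j,k\ge1$.*

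*Proof.* By (2), $u\ge1$ and $1\le u\log(1+u/b)\le u^2/b$. If $\xi>e$, then either $u=1$ or $\log\xi=u\log(1+u/b)\ge u^2/(u+b)$. This gives (i).

For (ii), use (i), the relation $1/\rho\asymp1+1/A+b/A^2$, and $J_k\ge1$. In addition, $J_k\lesssim1$ if $k<\beta$ or $A\ge1$, $J_k\lesssim A^{-k}$ if $A<1$, and $J_k\le2\log\xi$ if $k=\beta$.

For (iii), compare the three terms in (1) separately. When $j>k$, use $a_*^2b/A^2\le1$ and, for $A\le1$, $A^{j-k}J_j\le J_k$. ∎

We use the classical sign-change argument [Karlin and Studden (1966); see Wu and Yang (2020) for its use in mixtures]. Put

$$
D=\bar F_{\theta'}-\bar F_\theta,\qquad R(x)=\log\{\bar F_{\theta'}(e^x)/\bar F_\theta(e^x)\}.
$$

The function $R$ is a linear spline. Its knots $x_1<\dots<x_m$, $m\le2B$, are the distinct values among the $\log\tau_j$ and $\log\tau_j'$, and it vanishes on $(-\infty,x_1]$. Call $R(x_1),\dots,R(x_m)$ and the terminal slope its $m+1$ *entries*.

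The sign changes of $D$ are those of the entries. Thus, if at most $r\ge1$ entries are nonzero, there is a nonzero polynomial $Q$ of degree less than $r$ with $QD\ge0$. The first entry is zero, so $r=2B$ is always allowed.

**Lemma 2.** *Each of the following maps is a homeomorphism onto an open subset of $\mathbb R^{2B}$:*

- *$\Phi_1=(\alpha,\beta,m_1,\dots,m_{2B-2})$ on $\Theta$;*
- *$\Phi_2=(\beta,E_\theta S,\dots,E_\theta S^{2B-1})$ on $\{\beta>2B-1\}$;*
- *$\Phi_3=(E_\theta S,\dots,E_\theta S^{2B})$ on $\{\beta>2B\}$.*

*Proof.* If $\beta'=\beta$, the last entry of $R$ vanishes. If also $\alpha'=\alpha$, so does the preceding one. Equality of $\Phi_1$, $\Phi_2$ or $\Phi_3$ at $\theta$ and $\theta'$ therefore leaves at most $r=2B-2$, $2B-1$ or $2B$ nonzero entries, respectively. If $r=0$, then $D=0$. Otherwise the same equality gives $\int s^{j-1}D\,ds=0$ for $j\le r$, so $\int QD=0$ and again $D=0$. Hence $\theta'=\theta$. The maps are continuous, and invariance of domain completes the proof. ∎

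### S.2. Two kinds of statistics

**Lemma 3.** *Fix $j\ge1$ and $\varepsilon\in(0,1/2]$, and let $\varepsilon a_*\le a\le a_*/2$. Then $E_\theta U_j=L_j(a;\theta)$ and $E_\theta U_j^2\lesssim1/w_j$. Also, uniformly over all $\theta'\in\Theta$,*
$$
|L_j(a;\theta')-L_j(a;\theta)|\lesssim hw_j^{-1/2}+h^2a^{-j}. \tag{5}
$$

*Proof.* For complex $a'$ with $|a'-a|=a/2$, the number $z=a'/A$ satisfies $|1-z|\le1$ and $b|z|^2\le1$. Thus

$$
E\{|(1-z)^Ye^{bz}|^2\mid S\}=\exp\{b|z|^2+AS(|1-z|^2-1)\}\le e.
$$

By Cauchy's formula, $EU_j^2\lesssim a^{-2j}$ under every flux distribution, and (3) may be averaged before differentiating. This gives

$$
\varphi(\lambda):=\sum_yg(y;\lambda)U_j(y)=\int_0^{(\lambda-b)/A}s^{j-1}e^{-as}\,ds,
$$

and unbiasedness follows. If $\max(A,b)\ge1$, then $a^{-2j}\lesssim1/w_j$, as required.

Now let $A,b<1$, so that $a\asymp A$. Cauchy's formula gives $\sup_y|U_j(y)|\lesssim A^{-j}$. The value $U_j(y)$ is the $y$th derivative of $e^\lambda\varphi(\lambda)$ at zero. The entire function $A^je^\lambda\varphi(\lambda)$ is uniformly bounded on $|\lambda|\le3$ and has a zero of order $j$ at $b$. Hence $|U_j(y)|\lesssim A^{-j}b^{j-y}$ for $y<j$.

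Put $\bar\lambda=\min(1,b+AS)\ge b$. Since $P(Y\ge y\mid S)\le\bar\lambda^y$,

$$
E_\theta U_j^2\lesssim A^{-2j}E_\theta\bar\lambda^j\lesssim A^{-2j}(b^j+A^jJ_j)\le1/w_j.
$$

Finally, by Cauchy–Schwarz, the left side of (5) is at most $h(\|U_j\|_\theta+\|U_j\|_{\theta'})$, where the norms are those of $L^2$. If $\max(A,b)\ge1$, both norms are $\lesssim w_j^{-1/2}$. Otherwise use $\|U_j\|_{\theta'}\le\|U_j\|_\theta+h\sup|U_j|$. ∎

**Lemma 4.** *As $M\to\infty$, uniformly in $(A,b)$ and in $\theta$ in a compact set,*
$$
P_\theta(Y>b+Mu)=\{1+o(1)\}\,\alpha(M\xi)^{-\beta}.
$$

*Proof.* Put $t=Mu\ge M$ and fix $\delta\in(0,1)$. Given $AS\ge(1+\delta)t$, monotonicity, Chebyshev's inequality and Lemma 1(i) bound the probability of $Y\le b+t$ by $(b+2t)/(\delta t)^2\le3/(\delta^2M)$. It remains to show that

$$
P\{Y>b+t,\ AS\le(1-\delta)t\}=o\{(M\xi)^{-\beta}\}.
$$

Write $Y=N+X$, with $N$ the background count and $X$ the source count. The event requires $N-b>\delta t/2$ or $X-AS>\delta t/2$. The Poisson bound $P(N-b>x)\le\exp\{-\frac x2\log(1+x/b)\}$ and (2) give $P(N-b>\delta t/2)\le\xi^{-\delta M/4}$ when $\delta M\ge2$. This is negligible because $\xi\ge e$.

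Fix an integer $r>\beta$. If $X$ is Poisson with mean $\lambda$ and $M$ is large, then $P(X-\lambda>\delta t/2)\lesssim\lambda^rt^{-2r}$. Indeed, $E(X-\lambda)^{2r}\lesssim\lambda^r$ for $\lambda\ge1$, and $E(X^{2r};X\ge r)\lesssim\lambda^r$ for $\lambda<1$. The second contribution is therefore

$$
\lesssim t^{-2r}E\{(AS)^r;AS\le t\}\lesssim t^{-r}(M\xi)^{-\beta}.
$$

Let $M\to\infty$ and then $\delta\to0$. ∎

### S.3. Upper bounds for the Hellinger distance

**Lemma 5.** *Fix $k\ge0$, a compact interval $H\subset(0,\infty)$ and an upper bound on $A^2/(A+b)$. If $\nu$ is a signed measure on $H$ whose moments of orders $0,\dots,k-1$ vanish, then*
$$
\sum_yp_\nu(y)^2/p_\theta(y)\lesssim\|\nu\|^2w_k,
$$
*where $\|\nu\|$ is the total variation norm.*

*Proof.* The flux density is bounded below on $[\tau_1,2\tau_1]$. By Jensen's inequality,
$$
1/p_\theta(y)\lesssim\int_{\tau_1}^{2\tau_1}g(y;b+At)^{-1}dt.
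$$
We use the identity

$$
\sum_y\frac{g(y;\lambda_1)g(y;\lambda_2)}{g(y;\lambda)}=\exp\frac{(\lambda_1-\lambda)(\lambda_2-\lambda)}\lambda. \tag{6}
$$

With $\lambda=b+At$ it yields

$$
\sum_y\frac{p_\nu(y)^2}{g(y;\lambda)}=\sum_{r\ge k}\frac{(A^2/\lambda)^r}{r!}\Big\{\int(s-t)^r\nu(ds)\Big\}^2\lesssim\|\nu\|^2\rho^k.
$$

This suffices if $k=0$ or $\max(A,b)\ge1$.

Otherwise, put $v=E\{(b+AS)^k;\ AS\le2\max(1,\tau_B)\}$. Then $v\gtrsim b^k+A^kJ_k$. With $y_k=(y-k)_+$, restriction to this event and Taylor's theorem give, respectively,

$$
p_\theta(y)\gtrsim v\,\frac{\{c(A+b)\}^{y_k}}{y!},\qquad
|p_\nu(y)|\lesssim\|\nu\|A^k\,\frac{\{C(A+b)\}^{y_k}}{y_k!}.
$$

For the second bound, note that $\partial_\lambda^kg(y;\lambda)$ is a fixed linear combination of $g(y-k;\lambda),\dots,g(y;\lambda)$. Since $\sum_yC^yy!/(y_k!)^2<\infty$ for every $C$, the sum in the lemma is $\lesssim\|\nu\|^2A^{2k}/v\lesssim\|\nu\|^2w_k$. ∎

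**Lemma 6.** *Fix $\theta,\theta'$ with $\beta'\ge\beta$ and $E_{\theta'}S^j=E_\theta S^j$ for all integers $1\le j<\min(\beta,2B)$. Then*
$$
h^2\lesssim\xi^{-\beta}+w_{2B}+1(\beta\in\mathbb N)\,w_\beta\log^2\xi.
$$

*Proof.* Since $h^2\le2$, we may assume that $\xi$ exceeds any fixed constant. Then $A^2/(A+b)<1$ by Lemma 1(ii). Let $q=\lfloor\beta\rfloor+1$ and $\varepsilon=\min(\beta,1)/15$. Fix signed measures $\nu_0,\dots,\nu_{q-1}$ on $[1,2]$ with $\int s^r\nu_j(ds)=1(r=j)$ for $0\le r<q$. Decompose $\Delta=F_{\theta'}-F_\theta$ as

$$
\Delta=\Delta|_{(\varepsilon\xi,\infty)}+\sum_{j<q}\mu_j\nu_j+\nu,\qquad\mu_j=\int_0^{\varepsilon\xi}s^j\,\Delta(ds).
$$

Put $\Psi(\nu)=\sum_y\min\{|p_\nu(y)|,\,p_\nu(y)^2/p_\theta(y)\}$. Then $h^2\le\Psi(\Delta)$, and $\Psi$ of a sum of $r$ measures is at most $r^2$ times the sum of their $\Psi$-values. We may therefore treat the terms separately. The first contributes $\lesssim\xi^{-\beta}$.

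By Lemma 5, $\Psi(\mu_j\nu_j)\lesssim\mu_j^2w_j$. There are three cases.

- If $j<\min(\beta,2B)$, the full moments agree, so $|\mu_j|\lesssim\xi^{j-\beta}$. Hence $\mu_j^2w_j\lesssim\xi^{j-2\beta}\log^j\xi\lesssim\xi^{-\beta}$.
- If $2B\le j<\beta$, then $|\mu_j|\lesssim1$ and $w_j\lesssim w_{2B}$.
- If $j=\beta$, then $|\mu_j|\lesssim\log\xi$.

It remains to show that $\Psi(\nu)\lesssim\xi^{-\beta}$. The measure $\nu$ is supported on $[0,\varepsilon\xi]$, its moments of order less than $q$ vanish, and $\int s^q|\nu|(ds)\lesssim\xi^{q-\beta}$. By Taylor's theorem,

$$
p_\nu(y)=\int\partial_\lambda^qg(y;\lambda)\,\pi(d\lambda)
$$

for a signed measure $\pi$ on $[b,b+\varepsilon u]$ with $\|\pi\|\lesssim u^q\xi^{-\beta}$. We have

$$
\sum_y|y-\lambda|^q|\partial_\lambda^qg(y;\lambda)|\lesssim1,\qquad
\sum_y\{\partial_\lambda^qg(y;\lambda)\}^2\lesssim(1+\lambda)^{-q-1/2}. \tag{7}
$$

For $\lambda<1$ these bounds follow from the finite-difference form of $\partial_\lambda^qg$. For $\lambda\ge1$, note that (6) gives $\sum_y(\partial^q_\lambda g)^2/g=q!\lambda^{-q}$. Combine this with Cauchy–Schwarz for the first bound, and with $\max_yg\lesssim\lambda^{-1/2}$ for the second.

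Let $\mathcal E=\{y:|y-b|\le2\varepsilon u\}$. The first bound in (7) gives $\sum_{y\notin\mathcal E}|p_\nu(y)|\lesssim\xi^{-\beta}$. We claim that

$$
p_\theta(y)\gtrsim\sigma^{-1}\xi^{-\beta/2},\qquad y\in\mathcal E. \tag{8}
$$

Granting this, the second bound in (7) and Lemma 1(i) give

$$
\sum_{y\in\mathcal E}p_\nu(y)^2/p_\theta(y)\lesssim(u/\sigma)^{2q}\xi^{-3\beta/2}\lesssim\xi^{-\beta}.
$$

To prove (8), suppose first that $u=1$. Then $A=1/\xi$ and $b\le1/(\xi-1)$, so $\mathcal E\subset\{0\}$ and $p_\theta(0)\gtrsim1$.

Otherwise $u\log(1+u/b)=\log\xi$. Let $\lambda=b+As$ with $s\in[\tau_1,2\tau_1]$, so that $b\le\lambda\le b+\varepsilon u$. Stirling's formula gives $g(y;\lambda)\gtrsim(1+y)^{-1/2}e^{-I}$, where $I=y\log(y/\lambda)-y+\lambda$. For $y\in\mathcal E$,

$$
I\le\begin{cases}(y-\lambda)\log(y/\lambda)\le2\varepsilon\log\xi,&y\ge\lambda,\\ (\lambda-y)^2/\lambda\le3\varepsilon u\min(1,u/b)\le5\varepsilon\log\xi,&y<\lambda.\end{cases}
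$$

Since $5\varepsilon\le\beta/3$ and $1+y\lesssim\sigma^2\log\xi$, integration over $s$ proves (8). ∎

### S.4. Proof of Theorem 1 and Corollary 1

**Part (b).** Kakutani's (1948) theorem states that two product measures with equivalent marginals are equivalent if the squared Hellinger distances between the marginals are summable. All our mass functions are positive. It thus suffices to find an arc of parameters $\theta'$, starting at $\theta$, with $\sum_ih_i^2<\infty$.

Suppose (C1) fails, so that $B\ge2$. By Lemma 2, we can vary $m_{2B-2}$ while keeping the other coordinates of $\Phi_1$ fixed. Then $F_{\theta'}-F_\theta$ has compact support in $(0,\infty)$, and its moments of order less than $2B-2$ vanish. If $A_i^2/(A_i+b_i)>1$, then $w_{2B-2,i}\ge1/3$, and this happens only finitely often. For all other $i$, Lemma 5 gives $h_i^2\lesssim w_{2B-2,i}$.

Suppose (C2) fails. If $\beta\le2B-1$, use $\Phi_1$ to vary $\alpha$ with $\beta$ fixed. Adjust $m_j$ for $1\le j<\beta$ so that $E_\theta S^j=jm_j+j\alpha/(\beta-j)$ is unchanged. If $\beta>2B-1$, use $\Phi_2$ to increase $\beta$ with the first $2B-1$ moments fixed. In both cases Lemma 6 gives $\sum_ih_i^2<\infty$.

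**Part (a).** Call a continuous function $\psi$ on a compact set $K\subset\Theta$ *learnable* if, for every $\delta>0$, some statistic $T$ of finitely many counts satisfies $\sup_KP_\theta\{|T-\psi(\theta)|>\delta\}\le\delta$. A continuous function of finitely many learnable functions is learnable. We prove five facts. In the first two,
$$
N=\sum_{i\le n}1(Y_i>b_i+MA_i\xi_i),\qquad\text{so that }\operatorname{Var}N\le EN.
$$

*Fact 1. If $\sum_i\xi_i^{-t}=\infty$, then $\min(\beta,t)$ is learnable on every compact set.*

Let $t_1<t_2$ with $t_1\le t$, and put $\Sigma_n=\sum_{i\le n}(M\xi_i)^{-t_1}$, which tends to infinity. For large $M$, Lemma 4 gives $EN\ge c\Sigma_n$ if $\beta\le t_1$, and $EN\le CM^{t_1-t_2}\Sigma_n$ if $\beta\ge t_2$. Take $M$ and then $n$ large. Comparing $N$ with $c\Sigma_n/2$ then distinguishes the two cases with arbitrarily small errors. Use finitely many such tests on a grid.

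*Fact 2. If $\sum_i\xi_i^{-\beta}=\infty$ throughout $K$, then $\alpha$ and $\beta$ are learnable on $K$.*

Fact 1 gives $\beta$. By Lemma 4, $N/\sum_{i\le n}(M\xi_i)^{-\beta}$ is uniformly close to $\alpha$ in probability when $M$ and then $n$ are large. With $M$ and $n$ fixed, replace $\beta$ by a sufficiently accurate estimate.

In the remaining facts, $U_j(Y_i)$ is computed with $a_i=\varepsilon a_{*,i}$, where $\varepsilon$ is small and fixed. We use that independent variables with variances $O(1/v_i)$ have a $v_i$-weighted mean with variance $O(1/\sum_iv_i)$.

*Fact 3. Let $j\in\mathbb N$ and $\sum_iw_{j,i}(j)\log^2\xi_i=\infty$. If on $K$ either $\beta=j$ or $\beta\ge j+\delta$, for some $\delta>0$, then $\alpha1(\beta=j)$ is learnable on $K$.*

Here $L_j(a;\theta)=\alpha1(\beta=j)\log(1/a)+O(1)$. Thus $U_j(Y_i)/\log(1/a_i)$ has bias $O\{1/\log(1/\varepsilon)\}$. By Lemmas 1 and 3, its variance is $\lesssim1/\{w_{j,i}(j)\log^2\xi_i\}$. Take a weighted mean.

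*Fact 4. If $\alpha$ and $\beta$ are learnable on $K$ and (C1) holds throughout $K$, then $\theta$ is learnable on $K$.*

For $j\le2B-2$, average the $U_j(Y_i)$ with weights $w_{2B-2,i}(\min_K\beta)$. The variance tends to zero by Lemmas 1 and 3. By (4), the expectation is $m_j+O(\varepsilon)$ plus a known continuous function of $(\alpha,\beta)$. For each fixed $n$ that function is learnable. Hence $m_j$ is learnable, and we apply $\Phi_1^{-1}$.

*Fact 5. If $\sum_i\rho_i^{2B}=\infty$ and $\beta>2B$ on $K$, then $\theta$ is learnable on $K$.*

For $j\le2B$, $L_j(a;\theta)\to E_\theta S^j/j$ uniformly on $K$ as $a\to0$. Average with weights $\rho_i^{2B}$ and apply $\Phi_3^{-1}$.

We now combine these facts. Let $\beta^*=\sup\{t\ge0:\sum_i\xi_i^{-t}=\infty\}$. Lemma 1(ii) has two consequences. First, (C2) can hold at some $\beta>\beta^*$ only if $\sum_i\rho_i^{2B}=\infty$. Second, if this series diverges, then $\beta^*\ge2B$ and both conditions hold for all $\beta>2B$. Since (C1) is monotone in $\beta$, the parts of $\Theta^*$ with $\beta<\beta^*$, $\beta=\beta^*$ and $\beta>\beta^*$ are each $\sigma$-compact.

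Let $K_-,K_0,K_+$ be compact subsets of these three parts. We show that $\theta$ is learnable on their union. Fact 1 distinguishes $K_-$ from $K_0\cup K_+$, and Facts 2 and 4 handle $K_-$. For $K_0\cup K_+$ there are three cases.

- If $\sum_i\rho_i^{2B}<\infty$, then $K_+$ is empty. On $K_0$, (C2) allows Fact 2 or Fact 3 to be used, followed by Fact 4.
- If $\sum_i\rho_i^{2B}=\infty$ and $\beta^*>2B$, use Fact 5.
- If $\sum_i\rho_i^{2B}=\infty$ and $\beta^*=2B$, then Fact 3 applies with $j=2B$, by Lemma 1(ii). It distinguishes $K_0$ from $K_+$ and gives $\alpha$ on $K_0$. Use Fact 4 on $K_0$ and Fact 5 on $K_+$.

Choose such unions $K_r$ increasing to $\Theta^*$, and statistics $T_r$ of the first $n_r$ counts, with $n_r$ strictly increasing, such that
$$
\sup_{K_r}P_\theta(|T_r-\theta|>2^{-r})\le2^{-r}.
$$
Use $T_r$ when $n_r\le n<n_{r+1}$. The Borel–Cantelli lemma gives strong consistency on $\Theta^*$. ∎

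**Corollary 1.** If $b=0$ and $A\le1$, then $\xi\asymp1/A$. For $k\ge1$ we have $w_k\asymp A^{\max(k,2k-\beta)}$ if $k\ne\beta$, and $w_k\asymp A^k/\log(e/A)$ if $k=\beta$. Thus (C1) reads $\gamma\max(2B-2,4B-4-\beta)\le1$, and (C2) reads $\gamma\min(\beta,2B)\le1$. The term $2B-2$ is redundant when these are combined. If $b>0$ is fixed, then $w_k\asymp A^{2k}$ and $\xi=A^{-1+o(1)}$ as $A\to0$, which gives the second assertion. ∎

### S.5. Recovering the parameter from damped moments

Write $d_j(a)=L_j(a;\theta')-L_j(a;\theta)$.

**Lemma 7.** *The following hold uniformly over all $\theta'\in\Theta$ and all $a,a_l\in(0,1/2]$.*

*(i) We have $\min(1,|\theta'-\theta|)\lesssim\max_{j\le2B}|d_j(a)|$.*

*(ii) Let $k=2B-2$, suppose $\delta=k-\beta>0$, and let $\omega_l$ be finitely many probability weights. If*
$$
a^{j-k}|d_j(a)|\le\eta\quad(k\le j<k+2B),\qquad\Big|\sum_l\omega_ld_j(a_l)\Big|\le\eta'\quad(1\le j\le k),
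$$
*then*
$$
\min(1,|\theta'-\theta|)\lesssim\eta'+\eta a^\delta+\eta\sum_l\omega_l\big\{(a/a_l)^{7\delta/8}+(a/a_l)^{9\delta/8}\big\}.
$$

*Proof.* All polynomials below have degree less than $2B$ and a coefficient vector of norm one.

*Step 1: matching a line.* Let $H\subset(0,\infty)$ be a fixed nondegenerate compact interval. Suppose that for some $a>0$ and some sufficiently small $\varepsilon$,
$$
\int_H|Q(v)|\,\big|e^{R(\log(v/a))}-1\big|\,dv\le\varepsilon.
$$
By equivalence of norms, $\max_H|Q|\gtrsim1$ and $\max_H|Q'|\lesssim1$. Hence $H$ has a subinterval of length $\gtrsim1$ on which $|Q|\gtrsim1$ and $\log(v/a)$ meets no knot. Its first and last thirds each contain a point at which $|R|\lesssim\varepsilon$. On the corresponding range of $x$, the spline $R$ therefore coincides with a line whose absolute value is $\lesssim\varepsilon(1+|x+\log a|)$ for all real $x$.

*Step 2: matching all pieces.* We claim that for every $Q$,

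$$
\min(1,|\theta'-\theta|)\lesssim I:=\int_0^{2\tau_B}|QD|\,ds. \tag{9}
$$

We may assume that $I$ is small. Apply Step 1 with $a=1$ to each of $[\tau_1/2,\tau_1],[\tau_1,\tau_2],\dots,[\tau_B,2\tau_B]$. In log–log coordinates, each of the $B+1$ linear pieces of $\bar F_\theta$, including the initial flat one, is then within $O(I)$ of a piece of $\bar F_{\theta'}$, in slope and intercept.

The matched pieces occur in order, and consecutive ones are distinct because $\beta_j\ne\beta_{j-1}$. Since $\bar F_{\theta'}$ has only $B+1$ pieces, the $j$th is matched with the $j$th. The slopes and the intersections thus agree to $O(I)$, which proves (9). Choosing $Q$ with $QD\ge0$ proves (i).

*Step 3: removing two sign changes.* For (ii), we may assume that $\varepsilon=\eta a^\delta$ is small. Choose a polynomial $P$ with $P(as)D(s)\ge0$. Then
$$
\int_0^\infty s^{k-1}|P(as)D(s)|e^{-as}\,ds\lesssim\eta.
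$$
Restrict the integral to $as\in[\tau_B,2\tau_B]$, where $\bar F_\theta(s)\asymp a^\beta$, and apply Step 1. We obtain a point $x_0=\log(1/a)+O(1)$ in some knot interval $(x_r,x_{r+1})$, with $x_{m+1}=\infty$. On this whole interval,
$$
|R(x)|\le\Omega(x):=C\varepsilon(1+|x-x_0|).
$$
Since $x_0>\log\tau_B$, we have $r\ge B\ge2$.

Let $\psi$ be the spline with the same knots whose entries $r$ and $r+1$ equal those of $R$, and whose other entries vanish. It equals $R$ on $(x_r,x_{r+1})$, and $|\psi|$ does not increase as one moves away from this interval. Hence $|\psi|\le\Omega$ everywhere.

The spline $R-\psi$ has at most $2B-2=k$ nonzero entries. Choose $Q$ of degree less than $k$ with $Q(s)(R-\psi)(\log s)\ge0$. Wherever $QD<0$, we then have $|R|\le|\psi|\le\Omega$. With $\delta'=\min(\delta,1)/8$, at such points

$$
|D(s)|\le\bar F_\theta(s)\{e^{\Omega(\log s)}-1\}\lesssim\varepsilon(1+s)^{-\beta}\{(as)^{\delta'}+(as)^{-\delta'}\}.
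$$

Integrate the identity $|QD|=QD+2(QD)_-$ against $\Xi(s)=\sum_l\omega_le^{-a_ls}$. This gives

$$
\int|QD|\,\Xi\,ds\lesssim\eta'+\varepsilon\sum_l\omega_l\sum_\pm\int_0^\infty(1+s)^{\delta-1}(as)^{\pm\delta'}e^{-a_ls}\,ds
\lesssim\eta'+\eta\sum_l\omega_l\sum_\pm(a/a_l)^{\delta\pm\delta'}.
$$

Since $\Xi\gtrsim1$ on $[0,2\tau_B]$, (9) proves (ii). ∎

### S.6. Proof of Theorem 2

Write $W=W_n(\beta_-)$ and $k=2B-2$.

*Lower bound.* Take $\theta$ in the relative interior of the face $\beta=\beta_-$ of $K$. Vary $m_k$ with the other coordinates of $\Phi_1$ fixed. For small $c$, this arc contains a point $\theta'\in K$ with $|\theta'-\theta|=c\min(1,W^{-1/2})$.

The two flux densities are bounded and agree outside a fixed compact interval. They differ by $O(|\theta'-\theta|)$ except on a set of length $O(|\theta'-\theta|)$. Hence $\|F_{\theta'}-F_\theta\|\lesssim|\theta'-\theta|$.

Since $A_i^2/(A_i+b_i)\le\bar A$, Lemma 5 gives $\sum_{i\le n}h_i^2\lesssim c^2$. For small $c$, the two sample laws are therefore within total variation distance $1/2$. Under one of them, any estimator errs by at least $|\theta'-\theta|/2$ with probability at least $1/4$.

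*Upper bound.* Let $\theta\in K$ and $\delta=k-\beta$. By Lemmas 1(iii) and 3, the variables $Z_{jl}(\theta)$ have mean zero and variance $\lesssim1/V_l$. They are independent across levels. Thus $X^2=\Lambda(\theta)$ satisfies $E_\theta X^2\lesssim1$.

Since $\Lambda(\tilde\theta)\le X^2$, the triangle inequality shows that Lemma 7(ii) applies to $\theta'=\tilde\theta$ with

$$
\eta'=2X/\sqrt W,\qquad a=a_{l^*},\qquad\eta=CX/\sqrt{V_{l^*}},
$$

where $l^*=l(t)$ for some $t\in[5\delta/4,3\delta/2]$. By the definition of $l(t)$,

$$
\omega_l\le\omega_{l^*}2^{t(l^*-l)}\quad\text{for all }l. \tag{10}
$$

Summing (10) gives $1\lesssim\omega_{l^*}2^{tl^*}$, so $a^\delta\lesssim\sqrt{\omega_{l^*}}$.

In the sum in Lemma 7(ii), use (10) and $t\ge5\delta/4$ for $l\ge l^*$. For $l<l^*$, use $\omega_l\le\sqrt{\omega_l}\le\sqrt{\omega_{l^*}}\,2^{3\delta(l^*-l)/4}$. Both parts are then bounded by geometric series, and the sum is $\lesssim\sqrt{\omega_{l^*}}$. Hence $\min(1,|\tilde\theta-\theta|)\lesssim X/\sqrt W$. As $K$ is bounded, the result follows. ∎

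### S.7. Proof of Theorem 3

Let $k=2B-2$ if $\beta<2B-2$, and $k=2B$ otherwise. We first show that

$$
h^2\gtrsim w_k\min(1,|\theta'-\theta|^2)\qquad\text{for all }\theta'\in\Theta. \tag{11}
$$

Put $\eta=h/\sqrt{w_k}$, which we may assume is at most one, and let $a=a_*/2$. By (5) and Lemma 1, $a^{(j-k)_+}|d_j(a)|\lesssim\eta$ for each fixed $j$. Lemma 7, with a single level $a_l=a$ in part (ii), gives (11).

The rest is a standard covering argument [compare Wong and Shen (1995)]. The $Y_i$ have a uniformly bounded moment of some positive order. Hence there is an integer $r$ such that, almost surely, $\max_{i\le n}Y_i\le n^r$ for all large $n$. Integration by parts gives

$$
|p_{\theta',i}(y)-p_{\theta'',i}(y)|\le\int|\bar F_{\theta'}-\bar F_{\theta''}|\,|\partial_sg(y;b_i+A_is)|\,ds,
$$

and $\int|\partial_sg|\,ds\le2$ by unimodality.

In log–log coordinates, the subgraph of each $\bar F_{\theta'}$ is a union of $B+1$ intersections of three half-planes. These functions thus form a bounded VC-subgraph class. Such a class can be covered by $C\varepsilon^{-C}$ balls of radius $\varepsilon<1$ in $L^1(\mu)$, for every probability measure $\mu$ [van der Vaart and Wellner (1996), Theorem 2.6.7]. Take $\mu$ proportional to the sum of the measures $|\partial_sg(y;b_i+A_is)|\,ds$ over $i\le n$ and $y\le n^r$.

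Let $\Theta_n=\{\theta':\sum_{i\le n}h_i^2\ge C_0\log n\}$. It follows that $\Theta_n$ has a subset of at most $n^{C_1}$ points $\theta''$, with $C_1$ independent of $C_0$, such that each $\theta'\in\Theta_n$ satisfies
$$
p_{\theta',i}(y)\le p_{\theta'',i}(y)+n^{-r-2}\qquad(i\le n,\ y\le n^r)
$$
for one of them. For each $\theta''$,

$$
E_\theta\bigg[\Big\{\frac{p_{\theta'',i}(Y_i)+n^{-r-2}}{p_{\theta,i}(Y_i)}\Big\}^{1/2};\ Y_i\le n^r\bigg]\le1-\frac{h_i^2(\theta'',\theta)}2+\frac2n.
$$

By independence, Markov's inequality and a union bound,
$$
P_\theta\Big(\hat\theta_n\in\Theta_n,\ \max_{i\le n}Y_i\le n^r\Big)\le e^{5/2}n^{C_1-C_0/2}.
$$
This is summable for large $C_0$. Thus, almost surely, $\hat\theta_n\notin\Theta_n$ for all large $n$, and (11) completes the proof. ∎

### S.8. Proof of Theorem 4

Let $\ell_n$ be the log-likelihood. Let $K\subset\Theta$ be a closed ball about $\theta$ whose radius $r$ satisfies $\beta+r<1$, $\gamma(1-r)>1$ and $\gamma(2\beta-r)>1$. Assuming $M_n=O(\log n)$, we show that

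$$
\sup_K\ell_n-\ell_n(\theta)\le CM_n+O_P(1), \tag{12}
$$

$$
\sup_\Theta\ell_n-\ell_n(\theta)\ge\tfrac12(1/\beta-\gamma)\log n-CM_n-O_P(1), \tag{13}
$$

where $C$ depends only on $\theta$. For small $c$, these bounds imply the theorem.

*Proof of (12).* A deep source contributes at most $-\log p_\theta(Y_i)$. This has finite mean because $E\log(1+Y_i)<\infty$. The deep sources thus contribute at most $CM_n+O_P(1)$.

For the shallow sources, let
$$
q_t(y)=\frac t{y!}\prod_{j=1}^{y-1}(j-t),\qquad y\ge1.
$$
For $0<t<1$ this is a mass function, with generating function $1-(1-z)^t$. The density of $F_{\theta'}$ equals $\alpha'\beta's^{-\beta'-1}$ beyond a fixed $T$. Extending this formula to $(0,\infty)$ changes $p_{\theta'}(y)$ by $O\{(AT)^y/y!\}$ when $y\ge1$. Hence, uniformly in $\theta'\in K$, $A\le1$ and $y\ge1$,

$$
p_{\theta'}(y)=\alpha'\Gamma(1-\beta')A^{\beta'}q_{\beta'}(y)\{1+O(A^{1-\beta'})\}. \tag{14}
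$$

Summing over $y$ gives $p_{\theta'}(0)=1-\alpha'\Gamma(1-\beta')A^{\beta'}+O(A)$.

Let $\mathcal D$ be the set of shallow $i\le n$ with $Y_i\ge1$, and let $N=|\mathcal D|$. Put $Z(t)=\sum A_i^t$, with the sum over shallow $i\le n$, and $\mu'=\alpha'\Gamma(1-\beta')Z(\beta')$. Up to an $O_P(1)$ term that is uniform over $K$, the shallow log-likelihood is at most

$$
N\log\mu'-\mu'+G(\beta'),\qquad G(t)=\sum_{i\in\mathcal D}\log\frac{A_i^tq_t(Y_i)}{Z(t)},
$$

with equality at $\theta'=\theta$. Indeed, the errors are controlled by $\sum(A_i+A_i^{2\beta})$ over shallow sources, and by $\sum_{\mathcal D}(A_i^{1-\beta-r}+A_i^{\beta-r})$. Both have bounded expectation by the choice of $r$.

Let $\mu\asymp n^{1-\gamma\beta}$ be the value of $\mu'$ at $\theta$. Then $EN=\mu+O(1)$ and $\operatorname{Var}N\le EN$. Optimizing over $\mu'$ gains at most $(N-\mu)^2/\mu=O_P(1)$.

Since $\log Z$ is convex, $G''\le-N$ on $(0,1)$. Optimizing over $\beta'$ therefore gains at most $G'(\beta)^2/(2N)$. Now $G'(\beta)=\sum_{\mathcal D}\phi_i(Y_i)$, where
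$$
\phi_i(y)=\log A_i-Z'(\beta)/Z(\beta)+\partial_\beta\log q_\beta(y).
$$
Under the weights $A_i^\beta q_\beta(y)$, the $\phi_i(y)$ sum to zero and their squares sum to $O(\mu)$. The latter follows from $|\partial_\beta\log q_\beta(y)|\lesssim\log(1+y)$ and $\sum_{i\le n}i^{-\gamma\beta}\log^2(n/i)\lesssim\mu$. By (14), $G'(\beta)$ has mean $O(\log n)$ and variance $O(\mu)$. Since $N/\mu\to1$ in probability, the second gain is also $O_P(1)$. This proves (12).

*Proof of (13).* Let $s^*=S_{i^*}$ be the largest of $S_1,\dots,S_n$. Then $n\bar F_\theta(s^*)$ is asymptotically exponential, and $i^*$ is shallow with probability tending to one. Let $S^\circ$ have survival function $\min(1,\alpha s^{-\beta})$, and let $F^*$ be the law of $\min(S^\circ,s^*)$, with $s^*$ held fixed.

Since $B\ge2$, the law $F^*$ is a weak limit of laws in the model. To see this, take $\tau_1'=\alpha^{1/\beta}$ and $\tau_B'=s^*$, and let $\beta_j'\to\beta$ for $j<B$ and $\beta_B'\to\infty$. Hence $\sup_\Theta\ell_n\ge\ell_n(F^*)$.

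Put $x=A_{i^*}s^*$, so that $\log x\ge(1/\beta-\gamma)\log n-O_P(1)$ and $Y_{i^*}=x+O_P(\sqrt x)$. The atom of $F^*$ at $s^*$ gives $Y_{i^*}$ probability at least $\bar F_\theta(s^*)x^{-1/2}e^{-O_P(1)}$. By (14), its probability under $\theta$ is $O_P\{\bar F_\theta(s^*)/x\}$. Source $i^*$ therefore contributes at least $\frac12\log x-O_P(1)$ to $\ell_n(F^*)-\ell_n(\theta)$.

Given $(i^*,s^*)$, the other counts are independent, with the mass functions $\tilde p_i$ obtained by conditioning $S$ on $S<s^*$. Define $p_i^\circ$ in the same way from $S^\circ$. Then
$$
p_{F^*,i}\ge\{1-\bar F_\theta(s^*)\}p_i^\circ,
$$
and the prefactors cost $O_P(1)$ in total. The two conditional flux laws can be coupled so that they either coincide or both lie in a fixed compact subset of $(0,\infty)$. Joint convexity of $(p,p^\circ)\mapsto p^2/p^\circ$ and (6) then give $\sum_y\tilde p_i(y)^2/p_i^\circ(y)\le e^{CA_i}$. By Markov's inequality,

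$$
\sum_{i\ne i^*}\log\frac{\tilde p_i(Y_i)}{p_i^\circ(Y_i)}\le C\sum_{i\le n}A_i+O_P(1),\qquad
\sum_{i\ne i^*}\log\frac{p_{\theta,i}(Y_i)}{\tilde p_i(Y_i)}\le O_P(1).
$$

Since $\sum_{i\le n}A_i=M_n+O(1)$, (13) follows. ∎
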